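\documentclass[11pt]{article}
\usepackage[a4paper,total={6.5in,9.5in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\Vol}{Vol}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Data Localization from Sparse Adversarial Robustness:\\ A Short Proof via Slicing Two Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pal, Vidal and Sulam showed that if a classifier on $[0,1]^n$ withstands arbitrary changes to $\epsilon$ pixels, then some class conditional puts most of its mass on a set of volume at most $C\exp(-\epsilon^2/n)$. Their proof quotes a concentration inequality of Talagrand, which carries all of the difficulty. We give a short, self-contained proof with the same exponent and the same constant $C$. It slices two separated sets along one coordinate, and the induction step comes down to $(1-u)(1-v)\ge 0$ for $u,v\in[0,1]$. No exponential moment, martingale, coupling or entropy is needed.
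\end{abstract}

\section{Introduction}

A sparse adversary may overwrite a few pixels of an image with any values. For data spread evenly over the cube, concentration of measure severely limits the robustness of every classifier against such an adversary \citep{shafahi}. Following their work on $\ell_2$ perturbations \citep{pal2023}, \citet[Theorem 2.2]{pal2024} turned this obstruction into a statement about the data: an $\ell_0$-robust classifier can exist only if a class conditional is \emph{localized} on a set of small volume.

Their argument is a brief reduction to \citet[Proposition 2.1.1]{talagrand}. What it takes from that result is the inequality
\begin{equation}\label{eq:twoset}
\Vol(A)\Vol(B)\le \exp(-t^2/n)
\end{equation}
for sets $A,B\subseteq[0,1]^n$ at $\ell_0$ distance at least $t\ge0$. Conversely, the localization theorem with its explicit constant implies \eqref{eq:twoset} (Appendix~\ref{app}). Simplifying the theorem therefore means simplifying the proof of \eqref{eq:twoset}.

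The simplest earlier proofs of \eqref{eq:twoset} that we know are the induction of \citet{talagrand}, the martingale method \citep{mcdiarmid}, and the coupling method of \citet{marton86,marton96}. Each first establishes a statement about an auxiliary object: an exponential moment of the distance to $A$ in the first two, and a transportation cost in the third. We show that this detour can be skipped. If $A$ and $B$ are sliced together, a bound on the product $\Vol(A)\Vol(B)$ serves as its own induction hypothesis.

The contributions of this note are as follows.
\begin{enumerate}
\item In Section~\ref{sec:necessary} we prove the localization theorem at full strength. The only outside facts in the induction are Fubini's theorem, the AM--GM inequality for two numbers, and $\cosh\lambda\le e^{\lambda^2/2}$. We then compare the proof with the earlier ones and identify the ideas it borrows.
\item In Section~\ref{sec:sufficient} we prove the companion converse, \citet[Theorem 3.2]{pal2024}, directly from the triangle inequality.
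\end{enumerate}

\section{$\ell_0$-Robustness implies Localization}\label{sec:necessary}

Let $\cX=[0,1]^n$ and $\cY=\{1,\dots,K\}$, and let $p$ be a distribution on $\cX\times\cY$. Class $k$ has probability $\pi_k$ and conditional distribution $q_k$. We write $\Vol$ for Lebesgue measure and $\|x-x'\|_0$ for the number of coordinates in which $x$ and $x'$ differ. For a metric $d$ on $\cX$, the robust risk of a classifier $f\colon\cX\to\cY$ is
\[
R_d(f,\epsilon)=\mathbb{P}_{(x,y)\sim p}\big(f(x')\ne y\text{ for some }x'\in\cX\text{ with }d(x,x')\le\epsilon\big),
\]
and $f$ is \emph{$(\epsilon,\delta)$-robust} if $R_d(f,\epsilon)\le\delta$. In this section $d$ is the $\ell_0$ distance and $\epsilon\in\{0,1,\dots,n\}$.

\begin{definition}[Localized distribution, \citealp{pal2024}]
A distribution $q$ on $\cX$ is \emph{$(C,\eta,\delta)$-localized} if some $S\subseteq\cX$ has $q(S)\ge1-\delta$ and $\Vol(S)\le Ce^{-\eta}$.
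\end{definition}

We state the theorem with the constants obtained in its original proof.\footnote{As in that proof, $C_k=\infty$ if $f=k$ almost everywhere, and the volume bound is then vacuous. If a finite constant is wanted in this case, $e^n$ works with $S=\cX$.}

\begin{theorem}[{\citealp[Theorem 2.2]{pal2024}}]\label{th:main}
Let $f$ be $(\epsilon,\delta)$-robust for $p$ in the $\ell_0$ distance, and put
\[
C_k=\frac1{1-\Vol\{x\colon f(x)=k\}},\qquad C_{\max}=\max_k C_k .
\]
Then $q_k$ is $(C_k,\epsilon^2/n,\delta)$-localized for some class $k$ with $\pi_k>0$. If the classes are balanced, then every $q_k$ is $(C_{\max},\epsilon^2/n,K\delta)$-localized.
\end{theorem}

\begin{proof}
Call two sets \emph{$t$-separated} if $\|x-x'\|_0\ge t$ for every $x$ in the first and every $x'$ in the second. We begin by bounding the volumes of such a pair.

\begin{lemma}\label{lem:slice}
Fix $\lambda\ge0$. For every $n\ge0$, every real $t$, and all $t$-separated Borel sets $A,B\subseteq[0,1]^n$,
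\[
\Vol(A)\Vol(B)\le\exp(n\lambda^2-2\lambda t).
\]
\end{lemma}

\begin{proof}[Proof of the lemma]
We induct on $n$. For $n=0$ the cube is one point of volume $1$, so either a set is empty or $t\le0$, and the bound holds.

For $n\ge1$, let $a(s)$ be the volume of the slice $A_s=\{z\in[0,1]^{n-1}\colon(z,s)\in A\}$, and define $B_s$ and $b(s)$ likewise. The slices $A_s$ and $B_{s'}$ are always $(t-1)$-separated, and they are $t$-separated when $s=s'$. With $M=\exp((n-1)\lambda^2-2\lambda t)$, the induction hypothesis gives
\begin{equation}\label{eq:slices}
a(s)\,b(s')\le e^{2\lambda}M,\qquad a(s)\,b(s)\le M\qquad\text{for all }s,s'\in[0,1].
\end{equation}
We may assume that $\alpha=\sup a$ is positive, since otherwise $\Vol(A)=0$. Put $u=a/\alpha$ and $v=\alpha b/(e^{2\lambda}M)$. By \eqref{eq:slices}, both functions take values in $[0,1]$, and $uv\le e^{-2\lambda}$. Since $(1-u)(1-v)\ge0$,
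\begin{equation}\label{eq:key}
u+v\le 1+uv\le1+e^{-2\lambda}.
\end{equation}
By Fubini's theorem, AM--GM and \eqref{eq:key},
\[
\Vol(A)\Vol(B)=e^{2\lambda}M\int_0^1\!u\int_0^1\!v
\;\le\; e^{2\lambda}M\Big(\frac{1+e^{-2\lambda}}2\Big)^2
=M\cosh^2\lambda\;\le\; Me^{\lambda^2},
\]
as required. The last step is $\cosh\lambda=\sum_j\frac{\lambda^{2j}}{(2j)!}\le\sum_j\frac{\lambda^{2j}}{2^jj!}=e^{\lambda^2/2}$.
\end{proof}

Now let $B_k=\{x\colon f(x)\ne k\}$, and let $S_k$ be the set of points $x$ such that $f(x')=k$ whenever $\|x-x'\|_0\le\epsilon$. These two sets are $\epsilon$-separated, and $\Vol(B_k)=1/C_k$. The lemma\footnote{For the robust risk and $C_k$ to be defined, $S_k$ must be measurable for the completion of $q_k$, and $B_k$ must be Lebesgue measurable. If they are not Borel, replace them by Borel subsets of the same $q_k$-mass and the same volume, respectively. Passing to subsets preserves separation.} with $t=\epsilon$ and $\lambda=\epsilon/n$ gives
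\[
\Vol(S_k)\le C_k\exp(-\epsilon^2/n).
\]
By the definition of the robust risk,
\[
\sum_k\pi_k\big(1-q_k(S_k)\big)=R_{\ell_0}(f,\epsilon)\le\delta .
\]
Hence $q_k(S_k)\ge1-\delta$ for some $k$ with $\pi_k>0$. If every $\pi_k$ equals $1/K$, then $q_k(S_k)\ge1-K\delta$ for every $k$.
\end{proof}

\paragraph{Discussion on Theorem~\ref{th:main}}
The proof is now complete. The comments below relate it to earlier work.

\begin{enumerate}[leftmargin=0.6cm]
\item \emph{The closest earlier proof.} \citet[Section 2.1]{talagrand} introduces the function $x\mapsto\min_{z\in A}\|x-z\|_0$ and bounds its exponential moment by induction, applying the hypothesis to the slices of $A$ and to the projection of $A$. This leads to an extremal problem in one variable, his Lemma 2.1.2, which he solves by truncating and then passing to the extreme points of a convex set of functions. Markov's inequality finally converts the moment bound into \eqref{eq:twoset}.

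The extreme-point step could be replaced by a short proof of the Kantorovich inequality, but the other steps would remain. Lemma~\ref{lem:slice} has no distance function, exponential moment, projection, truncation or Markov step, and the line \eqref{eq:key} takes the place of the extremal problem. Talagrand also notes that the distance function need not be measurable, and he leaves this to an approximation argument. Our induction meets only slices of Borel sets, which are Borel.

\item \emph{The other standard proofs.} The martingale route \citep{mcdiarmid} forms the Doob martingale of the distance function, bounds the conditional range of its increments, and proves Hoeffding's lemma. It then bounds both tails and eliminates the unknown mean. The coupling route \citep{marton86,marton96} builds a coupling coordinate by coordinate, and it needs Pinsker's inequality and the chain rule for relative entropy. The proof above uses none of these tools.

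\item \emph{What is borrowed.} Induction on the coordinates with a free exponential parameter is Talagrand's scheme, and $\cosh^2\lambda$ is exactly his factor per coordinate. Slicing two families together while tracking the product of their measures is the method of \citet{frankl} for forbidden intersections. \citet{maurey} tensorizes a bound on a product of two integrals. In proving his Theorem 3 he obtains such a bound from a pointwise bound on a sum, crediting Johnson and Schechtman for the inspiration. Expanding a product of two nonnegative differences, as in \eqref{eq:key}, is the usual way to prove the Kantorovich inequality. Our contribution is the observation that the two bounds in \eqref{eq:slices} already suffice to close an induction on the sets themselves, with no loss in the constant. We are not aware of an earlier proof of \eqref{eq:twoset} in this form.

\item \emph{A constant that does not depend on $f$.} One may also apply \eqref{eq:twoset} to two of the sets $S_k$. For balanced classes, this shows that all class conditionals but at most one are $(1,2\epsilon^2/n,K\delta)$-localized (Corollary~\ref{cor:free}).
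\end{enumerate}

Localization alone does not yield a robust classifier, since different classes may localize on the same set. We turn next to the separation condition that excludes this.

\section{Strong Localization implies Robustness}\label{sec:sufficient}

Let $d$ be any metric on $\cX$, and write $S^{+r}=\{x\in\cX\colon d(x,z)\le r\text{ for some }z\in S\}$. As in \citet{pal2024}, the sets whose masses appear in this section are taken to be measurable.

\begin{definition}[Strongly localized distribution, \citealp{pal2024}]
The distribution $p$ is \emph{$(\epsilon,\delta,\gamma)$-strongly localized} for $d$ if there are sets $S_1,\dots,S_K\subseteq\cX$ with $q_k(S_k)\ge1-\delta$ and $q_k\big(\bigcup_{l\ne k}S_l^{+2\epsilon}\big)\le\gamma$ for every $k$.
\end{definition}

No bound on the volumes of these sets is needed below.

\begin{theorem}[{\citealp[Theorem 3.2]{pal2024}}]
Every distribution that is $(\epsilon,\delta,\gamma)$-strongly localized for $d$ admits a classifier $f$ with $R_d(f,\epsilon)\le\delta+\gamma$.
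\end{theorem}

\begin{proof}
Let $f(x)$ be the least $k$ with $x\in S_k^{+\epsilon}$, or $1$ if there is none. The set $G_k=S_k\setminus\bigcup_{l\ne k}S_l^{+2\epsilon}$ has $q_k(G_k)\ge1-\delta-\gamma$. Suppose that $x\in G_k$ and $d(x,x')\le\epsilon$. Then $x'\in S_k^{+\epsilon}$, and by the triangle inequality $x'\notin S_l^{+\epsilon}$ for $l\ne k$. So $f(x')=k$, and therefore $R_d(f,\epsilon)\le\sum_k\pi_k(1-q_k(G_k))\le\delta+\gamma$.
\end{proof}

Up to tie-breaking, this is the classifier of \citet{pal2023,pal2024}. Checking it one point at a time removes the need for their lemma on expansions and contractions of sets.

\section{Conclusion, Limitations and Future Work}

We proved that $\ell_0$-robustness forces localization, with the constants of \citet{pal2024}, by one elementary induction on a pair of separated sets. Lemma~\ref{lem:slice} uses nothing about $\Vol$ except that it is a product of probability measures, so the same proof covers quantized pixels and pixels with several color channels.

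The theorem and inequality \eqref{eq:twoset} are known, and what we offer is a simpler proof. The classical methods prove more along the way, such as concentration of Lipschitz functions about their means, and we do not recover those statements. We also leave aside the \textsc{Box-NN} classifier of \citet{pal2024}, whose certificate does not rely on either theorem above. It would be interesting to know whether slicing two sets gives equally short proofs for threat models that limit both the number and the size of the pixel changes.

\appendix
\section{Auxiliary Results and Proofs}\label{app}

This appendix justifies two side remarks. Neither is used in the proof of Theorem~\ref{th:main}.

\begin{lemma}[The theorem contains the inequality]
Theorem~\ref{th:main}, taken in all dimensions, implies \eqref{eq:twoset} for all $t\ge0$ and all $t$-separated Borel sets $A,B\subseteq[0,1]^n$.
\end{lemma}

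\begin{proof}
We may assume that both volumes and $t$ are positive and, after rounding up, that $t$ is an integer. Let $\pi_1=1$, let $q_1$ be uniform on $A$, and let $f$ equal $2$ on $B$ and $1$ elsewhere. Then $f$ is $(t-1,0)$-robust and $C_1=1/\Vol(B)$. Every set of full $q_1$-mass has volume at least $\Vol(A)$, so the theorem gives $\Vol(A)\Vol(B)\le\exp(-(t-1)^2/n)$.

Apply this bound to the Cartesian powers $A^m,B^m\subseteq[0,1]^{mn}$, which are $mt$-separated, and take $m$-th roots. The result is $\Vol(A)\Vol(B)\le\exp(-(t-1/m)^2/n)$. Now let $m\to\infty$.
\end{proof}

\begin{corollary}\label{cor:free}
If the classes are balanced and some classifier is $(\epsilon,\delta)$-robust in the $\ell_0$ distance, then all but at most one of $q_1,\dots,q_K$ are $(1,2\epsilon^2/n,K\delta)$-localized.
\end{corollary}

\begin{proof}
Take the sets $S_k$ from the proof of Theorem~\ref{th:main}, so that $q_k(S_k)\ge1-K\delta$. Let $x\in S_k$ and $x'\in S_l$ with $k\ne l$. If $\|x-x'\|_0\le2\epsilon$, then copying at most $\epsilon$ coordinates of $x'$ into $x$ produces a point within distance $\epsilon$ of both. That point would receive both labels $k$ and $l$, which is impossible. So $S_k$ and $S_l$ are $2\epsilon$-separated, and Lemma~\ref{lem:slice} with $\lambda=2\epsilon/n$ gives $\Vol(S_k)\Vol(S_l)\le\exp(-4\epsilon^2/n)$. Hence at most one of the volumes exceeds $\exp(-2\epsilon^2/n)$.
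\end{proof}

\end{document}
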